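# Separating unions of convex sets with ReLU neural networks of near-optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two disjoint classes in $\mathbb R^d$, each a union of $q$ compact convex sets, can be separated by a ReLU network with $O(q^2)$ neurons, using one hyperplane for every pair of sets. We determine how far this classical construction is from optimal. For every $d\ge3$, the worst-case number of neurons is $q\min(q,\sqrt d)$ up to a factor $O(\log^2q)$. The upper bound is attained at depth $O(\log q)$, and the lower bound holds at any depth. We then turn to continuous piecewise linear functions with $q$ convex pieces, whose known dimension-free representations are also quadratic. We show that $O(q^{4/3}\log^3q)$ neurons approximate such a function uniformly on compact sets, whatever the dimension and the accuracy.

## 1 Introduction

Convex sets are the basic building blocks in the geometric description of neural networks. A first layer draws hyperplanes, a second intersects half-spaces, and a third takes unions (Lippmann, 1987). This picture underlies one-versus-one classification (Knerr et al., 1990) and the design of architectures from polytope covers of the data (Lee et al., 2024). For rectifier networks, An et al. (2015) showed that two classes, each split into $q$ parts whose convex hulls avoid those of the other class, can be separated with $O(q^2)$ neurons. The same order is the best published dimension-free bound for continuous piecewise linear functions with $q$ convex pieces (Chen et al., 2022; see also Brandenburg et al., 2025).

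These constructions spend a neuron on every pair of convex sets. As far as we know, it has remained open whether this is necessary. When the sets are single points, the answer comes from the theory of memorization, and deep networks need only about $\sqrt q$ neurons (Yun et al., 2019). That argument begins by projecting the data onto a line. It does not extend to convex sets, since different pairs may require different separating directions.

The present article settles the question for classification, up to logarithmic factors, and draws a consequence for regression.

1. We separate any two disjoint unions of $q$ compact convex sets in $\mathbb R^d$ with $O(q\sqrt d\log^2q)$ neurons. Sets of the same class may overlap, and the size does not depend on their shapes or on the gap between the classes.
2. We prove that $\Omega(q\min(q,\sqrt d))$ neurons are necessary for every $d\ge3$, at any depth.
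3. We approximate every continuous piecewise linear function with $q$ convex pieces, to arbitrary uniform accuracy, with $O(q\min(\sqrt d,q^{1/3})\log^3q)$ neurons.

Section 2 fixes the notation. Section 3 contains the two bounds for separation, and Section 4 deals with continuous functions. Proofs are in the Appendix.

## 2 Mathematical context

Throughout, $q\ge2$, $[q]=\{1,\dots,q\}$, $u_+=\max(u,0)$, and $\mathrm{clip}(u;a,b)=\min(\max(u,a),b)$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A *network of size $s$* with input $x\in\mathbb R^d$ consists of neurons
$$z_j=\Big(w_j\cdot x+\sum_{i<j}w_{ji}z_i+c_j\Big)_+,\qquad j=1,\dots,s,$$
and of outputs that are affine in $(x,z_1,\dots,z_s)$. The weights are arbitrary real numbers. The *depth* is the largest number of neurons on a directed path. An *architecture* specifies which weights and offsets may be nonzero, and these are its *parameters*.

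Affine operations thus cost no neuron, while the maximum or minimum of two values costs one. Connections may skip layers. A network of size $s$ and depth $L$ can be made strictly layered with $O(sL)$ neurons, by carrying values forward through $u=u_+-(-u)_+$. All our constructions have depth polylogarithmic in $q$, so this convention does not affect any exponent.

**Definition 1.** A *$q$-convex pair* in $\mathbb R^d$ is a pair of disjoint sets $A=A_1\cup\dots\cup A_q$ and $B=B_1\cup\dots\cup B_q$, where all $A_k$ and $B_l$ are compact and convex, possibly empty. A network $D$ *separates* the pair if $D>0$ on $A$ and $D\le0$ on $B$. We let $N(q,d)$ be the least $s$ such that every $q$-convex pair in $\mathbb R^d$ is separated by a network of size at most $s$.

Given such a pair, we fix affine functions $g_{kl}$ with
$$g_{kl}\ge1\ \text{ on }A_k,\qquad g_{kl}\le-1\ \text{ on }B_l.\tag{1}$$
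We call $k$ a *row* and $l$ a *column*. The matrix $(g_{kl}(x))$ has a positive row when $x\in A$ and a negative column when $x\in B$. Hence $\max_k\min_lg_{kl}$ separates the pair. Its $q^2-1$ binary maxima and minima give the classical bound.

**Lemma 1.** For all $d$, $N(q,d)\le q^2$.

## 3 Separating unions of convex sets

### 3.1 Upper bound

The sign of one entry $g_{kl}(x)$ rules out either $x\in A_k$ or $x\in B_l$. A sequential algorithm therefore needs only $O(q)$ entries, as in the search for a strict saddle point (Bienstock et al., 1991). A network faces two difficulties in imitating it. The relevant entries depend on $x$, so they must be retrieved from a table of $q^2$ affine functions. Moreover, the network is continuous, so it has to cope with rows and columns that are only partly eliminated.

We attach scores $a_k,b_l\in[0,1]$ to the rows and columns, and call an index *alive* when its score is positive. The next lemma retrieves a row cheaply when it is the only living one in its group. In every other situation, it does no harm.

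**Lemma 2.** Let $I$ be a set of rows and $J$ a set of columns. There is a network of constant depth and size $O((|I|+|J|)\sqrt d)$, with inputs $x\in A\cup B$ and $(a_k)_{k\in I}\in[0,1]^I$, whose outputs $(\alpha_k)_{k\in I}$ and $(\beta_l)_{l\in J}$ are nonnegative and satisfy:

(a) $\alpha_k=0$ if $x\in A_k$, and $\beta_l=0$ if $x\in B_l$;

(b) if $a_k\ge1/2$ and no other row of $I$ is alive, then $\max(\alpha_k,\beta_l)\ge1$ for every $l\in J$.

The square root comes from splitting the row index into two parts, a device familiar from Paterson and Stockmeyer (1973) and from memorization networks (Yun et al., 2019). To bring about situation (b), we distribute rows and columns among buckets. The following lemma is a variant of the probabilistic construction of Komlós and Greenberg (1985).

**Lemma 3.** Let $n\ge1$ and $m=\lfloor n/2\rfloor+1$. There are $O(\log q)$ assignments of the rows and columns to $2n$ buckets with the following property. Let $X'\subseteq X$ be sets of rows and $Y'$ a set of columns, with $|X|\le n$ and $|X'|=|Y'|=m$. Then, in one of the assignments, some bucket contains an element of $X'$, no other element of $X$, and an element of $Y'$.

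Together, these lemmas let a constant number of layers halve a bound on the number of living indices on the sparser side. Repeating this step gives our first main result.

**Theorem 1.** For every $q$-convex pair $(A,B)$ in $\mathbb R^d$, there is a network $D:\mathbb R^d\to[0,1]$ with $D=1$ on $A$ and $D=0$ on $B$. Its depth is $O(\log q)$ and its size is $O(q\sqrt d\log^2q)$.

In fixed dimension, Theorem 1 replaces the quadratic size of An et al. (2015) by a nearly linear one. The gain remains polynomial as long as $d\le q^{2-\delta}$ for a fixed $\delta>0$. The gap between the classes affects only the magnitude of the weights.

The result extends to several classes by treating each binary digit of the label separately.

**Corollary 1.** Let $q$ compact convex sets in $\mathbb R^d$ carry labels in $\{0,\dots,c-1\}$, sets with different labels being disjoint. A network of size $O(q\sqrt d\log^2q\log c)$ outputs the correct label at every point of these sets.

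### 3.2 Lower bound

The factor $\sqrt d$ might look like an artifact of Lemma 2. In fact it cannot be avoided.

**Theorem 2.** Let $d\ge3$. An architecture able to separate every $q$-convex pair in $\mathbb R^d$ has at least $q^2(d-2)$ parameters. Consequently,
$$N(q,d)\ge\tfrac16\,q\min(q,\sqrt d)-2.$$
Both bounds hold even when the $2q$ sets are pairwise disjoint polytopes.

The proof places the polytopes on the two sides of a hyperbolic paraboloid, in the manner of Chazelle (1984), so that $q^2$ hyperplanes can be perturbed independently. It then lets the gap tend to zero, which forces one parameter per degree of freedom. A similar phenomenon is known for finite sets of points (Sontag, 1997).

The construction of Lemma 1 uses $O(q^2d)$ parameters, so Theorem 2 shows that it is already optimal by that measure. The saving in Theorem 1 concerns neurons only. It also requires more than one hidden layer: a single layer of $s$ neurons has $O(sd)$ parameters, and so needs $s=\Omega(q^2)$.

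Lemma 1 and the two theorems give the answer to our question.

**Corollary 2.** For all $d\ge3$ and $q\ge2$, with an absolute constant $C$,
$$\tfrac16\,q\min(q,\sqrt d)-2\ \le\ N(q,d)\ \le\ C\,q\min(q,\sqrt d)\log^2q.$$

## 4 Impact of continuity

By Corollary 2, no dimension-free bound for separation can be subquadratic. We now show that the situation is different when the convex sets fill the space and carry a continuous function.

**Definition 2.** A continuous function $f:\mathbb R^d\to\mathbb R$ is *$q$-piecewise linear* if $\mathbb R^d$ is the union of closed, full-dimensional convex polyhedra $P_1,\dots,P_q$ with disjoint interiors, and $f$ coincides on each $P_k$ with an affine function $\ell_k$. The functions $\ell_k$ need not be distinct.

If two pieces share a facet and carry different affine functions, continuity forces that facet into the hyperplane $\{\ell_k=\ell_l\}$. Testing such a facet amounts to comparing two numbers. Sorting lets a network perform all these comparisons at once.

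**Lemma 4.** Let $\xi>0$, $n\le q$, and $S_1,\dots,S_n\subseteq[n]$. There is a network of size $O(q\log^2q)$ and depth $O(\log^2q)$ mapping $u\in\mathbb R^n$ to $p\in[0,\infty)^n$, such that $p_k=0$ if $u_i\le u_k$ for all $i\in S_k$, and $p_k\ge1$ if $u_i\ge u_k+\xi$ for some $i\in S_k$.

The other facets lie between pieces with the same affine function. They are numerous only when that function is used by many pieces, and few functions can be. We therefore move the input along a direction in which all frequently used functions are constant. The values crossed on the way are detected through the remaining pieces. At the far end, the problem has low dimension and Theorem 1 applies.

**Proposition 1.** Let $f$ be $q$-piecewise linear, $K\subseteq\mathbb R^d$ compact, and $R,\varepsilon>0$. There is a network $T:\mathbb R^{d+1}\to[0,1]$ such that, for $x\in K$ and $|t|\le R$,
$$T(x,t)=1\ \text{ if }f(x)\ge t+\varepsilon,\qquad T(x,t)=0\ \text{ if }f(x)\le t-\varepsilon.$$
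Its depth is $O(\log^2q)$ and its size is $O(q\min(\sqrt d,q^{1/3})\log^2q)$.

Ordinary bisection would now recover $f$ with a number of tests that grows with the accuracy. We search instead among the sorted values $\ell_1(x),\dots,\ell_q(x)$, which takes $O(\log q)$ tests.

**Theorem 3.** Let $f$ be $q$-piecewise linear, $K\subseteq\mathbb R^d$ compact, and $\varepsilon>0$. There is a network $D$ of depth $O(\log^3q)$ and size
$$O\big(q\min(\sqrt d,q^{1/3})\log^3q\big)$$
such that $|D-f|\le\varepsilon$ on $K$. Moreover, $D(x)=f(x)$ at every $x\in K$ for which no index $k$ satisfies $0<|\ell_k(x)-f(x)|<\varepsilon$.

The size depends on neither $K$ nor $\varepsilon$. The exceptional set decreases to the empty set as $\varepsilon\to0$. Thus $D$ can be made equal to $f$ on any finite sample, or with probability arbitrarily close to one under any input distribution.

Theorem 3 should be compared with the $O(q^2)$ neurons of Chen et al. (2022), and with the linear size obtained in the plane by Zanotti (2025). Those networks are exact everywhere, whereas ours may err slightly on arbitrarily thin slabs. In return, the dimension-free exponent drops from $2$ to $4/3$. It cannot drop below $1$.

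**Proposition 2.** An architecture that approximates every $q$-piecewise linear function arbitrarily well on every compact subset of $\mathbb R^d$ has at least $q(d+1)$ parameters, and hence size $\Omega(\min(q,\sqrt{qd}))$.

Table 1 collects the results.

| Problem | Upper bound on size | Lower bound on size | Reference |
|---|---|---|---|
| Separating a $q$-convex pair | $O(q^2)$ | | An et al. (2015) |
| Same, $d\ge3$ | $O(q\min(q,\sqrt d)\log^2q)$ | $\Omega(q\min(q,\sqrt d))$ | Corollary 2 |
| $q$-piecewise linear, exact | $O(q^2)$ | | Chen et al. (2022) |
| Same, $d=2$ | $O(q)$ | | Zanotti (2025) |
| $q$-piecewise linear, any accuracy | $O(q\min(\sqrt d,q^{1/3})\log^3q)$ | $\Omega(\min(q,\sqrt{qd}))$ | Theorem 3, Proposition 2 |

*Table 1: Number of neurons in terms of the number $q$ of convex sets and the dimension $d$.*

## 5 Conclusion

Separating two unions of $q$ convex sets in dimension $d\ge3$ takes $q\min(q,\sqrt d)$ neurons, up to logarithmic factors. One neuron per pair is thus necessary only when the dimension reaches about $q^2$. For continuous piecewise linear functions, a subquadratic size achieves every accuracy in every dimension. We have not determined the optimal dimension-free exponent for these functions, which lies in $[1,4/3]$. We also leave open whether the size in Theorem 3 allows a representation that is exact everywhere.

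## A Technical results

### A.1 Proof of Lemma 2

If $I$ or $J$ is empty, take all outputs to be zero. Otherwise, define for $k\in I$
$$e_k=\Big(a_k-\sum_{k'\in I\setminus\{k\}}a_{k'}\Big)_+,\qquad \chi_k=\min(1,4e_k),\qquad \omega_k=\mathrm{clip}(4e_k-1;0,1).$$
At most one $e_k$ is positive. Therefore
$$\omega_k>0\ \Longrightarrow\ \chi_k=1\ \text{ and }\ \chi_{k'}=\omega_{k'}=0\ \text{ for all }k'\ne k.\tag{2}$$

Let $r=\lceil\sqrt d\rceil$ and split $I$ into blocks of $r$ rows, the last one possibly shorter. Write $k=(G,p)$ when $k$ is the $p$-th row of block $G$. Put $\tilde x=(x,1)$, and identify $g_{kl}$ with the vector satisfying $g_{kl}(x)=g_{kl}\cdot\tilde x$. Choose $R$ such that $\|\tilde x\|_\infty\le R$ on $A\cup B$. For each block, compute coordinatewise
$$\tilde x^G=\mathrm{clip}\Big(\tilde x;\,-R\sum_{k\in G}\chi_k,\ R\sum_{k\in G}\chi_k\Big).$$
If there is only one block, set $\tilde x^G=\tilde x$ instead. For $p\in[r]$ and $l\in J$, let
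$$\gamma_{pl}=\sum_G g_{(G,p)l}\cdot\tilde x^G,\qquad \bar\omega_p=\sum_G\omega_{(G,p)},$$
where the sums run over the blocks having a $p$-th row. These operations are affine. By (2),
$$\omega_k>0\ \text{ and }\ k=(G,p)\ \Longrightarrow\ \gamma_{pl}=g_{kl}(x)\ \text{ for all }l\in J.\tag{3}$$
The outputs are
$$\alpha_{(G,p)}=\min\Big(\omega_{(G,p)},\sum_{l\in J}(1-\gamma_{pl})_+\Big),\qquad \beta_l=\sum_{p=1}^r\min\big(\bar\omega_p,(1+\gamma_{pl})_+\big).$$

Let $x\in A_k$ with $k=(G,p)$. Either $\omega_k=0$, or (1) and (3) give $\gamma_{pl}\ge1$ for all $l$. In both cases $\alpha_k=0$. Let $x\in B_l$. For each $p$, either $\bar\omega_p=0$, or (1) and (3) give $\gamma_{pl}\le-1$. Thus $\beta_l=0$, which proves (a).

Under the hypothesis of (b), $e_k\ge1/2$, so $\omega_k=1$. By (3), $g_{kl}(x)\le0$ implies $\alpha_k=1$, and $g_{kl}(x)\ge0$ implies $\beta_l\ge1$.

The quantities $e_k,\chi_k,\omega_k$ cost $O(|I|)$ neurons. When there are at least two blocks, there are at most $2|I|/r$ of them, so the vectors $\tilde x^G$ cost $O(|I|d/r)$ neurons. The outputs cost $O(|I|+r|J|)$. The total is $O((|I|+|J|)\sqrt d)$, and the depth is constant. ∎

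### A.2 Proof of Lemma 3

Assign all rows and columns to buckets independently and uniformly. Fix $(X,X',Y')$ and let $Z$ be the number of buckets with the required property.

A given $k\in X'$ shares its bucket with no other element of $X$ with probability at least $1-(n-1)/(2n)\ge1/2$. Independently, this bucket meets $Y'$ with probability
$$1-\Big(1-\frac1{2n}\Big)^m\ge1-e^{-1/4}\ge\frac15.$$
Hence $\mathbb EZ\ge m/10\ge n/20$.

McDiarmid's (1989) inequality states that a function of $\nu$ independent variables, each of which can change it by at most $c$, falls at least $u$ below its mean with probability at most $\exp(-2u^2/(\nu c^2))$. Here $\nu\le2n$. Moving one index affects at most two buckets, so $c=2$. It follows that $\mathbb P(Z=0)\le e^{-n/1600}$.

There are at most $(q+1)^{3n}$ triples $(X,X',Y')$. With $\lfloor4800\ln(q+1)\rfloor+1$ independent assignments, the probability that some triple fails in all of them is less than one. ∎

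### A.3 Proof of Theorem 1

Start from $a_k=b_l=1$ for all $k$ and $l$. The network performs one phase for each
$$n=2^{\lceil\log_2q\rceil},\dots,4,2,1.$$
In phase $n$, take the assignments of Lemma 3. In every bucket of every assignment, apply Lemma 2 to the rows and columns of that bucket, using the current row scores. Apply it once more with the roles of rows and columns exchanged, using the functions $-g_{kl}$ and the current column scores.

Let $\bar\alpha_k$ be the sum of all outputs attached to row $k$ in this phase, and $\bar\beta_l$ the corresponding sum for column $l$. Update the scores by
$$a_k\leftarrow(2a_k-1-\bar\alpha_k)_+,\qquad b_l\leftarrow(2b_l-1-\bar\beta_l)_+.\tag{4}$$
They remain in $[0,1]$.

Fix $x\in A\cup B$. By Lemma 2(a), $a_k$ stays equal to $1$ if $x\in A_k$, and $b_l$ stays equal to $1$ if $x\in B_l$.

We claim that if one side has at most $n$ living indices before phase $n$, then one side has at most $n/2$ afterwards. By symmetry, assume that the set $X$ of rows alive before the phase satisfies $|X|\le n$. If the claim fails, we can choose sets $X'$ of rows and $Y'$ of columns, both of size $\lfloor n/2\rfloor+1$, that are alive after the phase.

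By (4), every row of $X'$ had score above $1/2$ before the phase. In particular, $X'\subseteq X$. Lemma 3 provides a bucket containing some $k\in X'$, no other element of $X$, and some $l\in Y'$. Lemma 2(b) then gives $\bar\alpha_k\ge1$ or $\bar\beta_l\ge1$. So (4) sets $a_k$ or $b_l$ to zero, a contradiction.

The hypothesis of the claim holds before the first phase. After the last phase, one side therefore has no living index. If $x\in A$, some $a_k$ equals $1$. If $x\in B$, some column is alive, so all $a_k$ vanish. Hence
$$D=\min\Big(1,\sum_ka_k\Big)$$
has the required values.

The buckets of one assignment contain $2q$ indices in total, so they cost $O(q\sqrt d)$ neurons. A phase has $O(\log q)$ assignments and constant depth, and there are $O(\log q)$ phases. ∎

### A.4 Proof of Theorem 2

**A counting bound.** We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995): $m\ge W$ real polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta m/W)^W$ sign patterns in $\{-,0,+\}^m$.

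Fix an architecture with $s$ neurons and $W$ parameters, an input $x$, and a threshold $t$. Once the set of active neurons is prescribed, each pre-activation and $D(x)-t$ are polynomials of degree at most $s+1$ in the parameters. Thus the signs of at most $(s+1)2^s$ such polynomials determine whether $D(x)>t$. For any $\nu$ pairs $(x_i,t_i)$, it follows that
$$\#\big\{(\mathbf 1\{D(x_i)>t_i\})_{i\le\nu}\big\}\le C\nu^W,\tag{5}$$
where $D$ ranges over the architecture and $C$ depends only on the architecture.

**The polytopes.** Write points of $\mathbb R^d$ as $(u,v,w,z)$ with $w\in\mathbb R^{d-3}$. Choose affinely independent points $w_1,\dots,w_{d-2}\in\mathbb R^{d-3}$. For $k,l\in[q]$, $j\in[d-2]$, and $h\in[0,1]$, put
$$p(k,l,j,h)=(l,\ k,\ w_j,\ l^2-k^2+h).$$
Let $M\ge2$ be an integer, and choose arbitrary numbers $\theta_{klj}\in\{0,1/M,\dots,1-1/M\}$. Define
$$A_k=\mathrm{conv}\{p(k,l,j,h):\ l\in[q],\ j\in[d-2],\ \theta_{klj}+1/M\le h\le1\},$$
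$$B_l=\mathrm{conv}\{p(k,l,j,h):\ k\in[q],\ j\in[d-2],\ 0\le h\le\theta_{klj}\}.$$
The polytopes $A_k$ lie in the distinct hyperplanes $\{v=k\}$, and the polytopes $B_l$ in the distinct hyperplanes $\{u=l\}$.

To see that $A_k\cap B_l=\emptyset$, let $\vartheta_{kl}$ be the affine function with $\vartheta_{kl}(w_j)=\theta_{klj}$ for all $j$, and set
$$g(u,v,w,z)=z-2lu+l^2+2kv-k^2-\vartheta_{kl}(w).$$
Then
$$g\big(p(k',l',j,h)\big)=(l-l')^2-(k-k')^2+h-\theta_{klj}.$$
This is at least $1/M$ at every generator of $A_k$, and at most $0$ at every generator of $B_l$. The $2q$ polytopes are therefore pairwise disjoint.

**Conclusion.** Let $n=q^2(d-2)$, and consider the $n(M+1)$ points $p(k,l,j,h)$ with $h\in\{0,1/M,\dots,1\}$. Such a point belongs to $A$ if $h>\theta_{klj}$, and to $B$ otherwise. The $M^n$ choices of $\theta$ thus give distinct labelings. If the architecture separates all these pairs, (5) yields
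$$M^n\le C\big(n(M+1)\big)^W\quad\text{for every }M.$$
Letting $M\to\infty$ gives $W\ge n$.

All networks of size at most $s$ belong to a single architecture with
$$W=\sum_{j=1}^{s+1}(d+j)\le(s+1)d+\tfrac12(s+2)^2\tag{6}$$
parameters. Since $n\ge q^2d/3$, one of the last two terms is at least $q^2d/6$. Hence $s+1\ge q^2/6$ or $s+2\ge q\sqrt{d/3}$. ∎

### A.5 Proof of Lemma 4

Batcher's (1968) sorting network has $O(q\log^2q)$ comparators $(a,b)\mapsto(\min(a,b),\max(a,b))$ and depth $O(\log^2q)$. Use it to compute $u_{(1)}\le\dots\le u_{(n)}$. With $M=4n$, compute
$$w_{(j)}=1+\sum_{i=1}^{j-1}M^i\min\Big(1,\frac n\xi\big(u_{(i+1)}-u_{(i)}\big)\Big).$$
Then $w_{(j)}=\psi(u_{(j)})$ for a nondecreasing function $\psi$ on the set $\{u_1,\dots,u_n\}$. This function depends on $u$, but it is $C$-Lipschitz for the fixed constant $C=nM^n/\xi$.

Now traverse the comparators in reverse order. For a comparator with inputs $a$ and $b$,
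$$\psi(a)=\min\Big(\psi(\max(a,b)),\ \psi(\min(a,b))+C(a-b)_+\Big),$$
and symmetrically for $\psi(b)$. With $O(1)$ more neurons per comparator, we therefore obtain all $w_i=\psi(u_i)$ in their original order. Output
$$p_k=\Big(\sum_{i\in S_k}w_i-nw_k\Big)_+.$$

If $u_i\le u_k$ for all $i\in S_k$, then $p_k=0$, since $\psi$ is positive and nondecreasing. Suppose that $u_i\ge u_k+\xi$ for some $i\in S_k$. One of the gaps $u_{(j+1)}-u_{(j)}$ between $u_k$ and $u_i$ is at least $\xi/n$. For this $j$,
$$w_i\ge M^j,\qquad w_k\le1+M+\dots+M^{j-1}\le2M^{j-1}.$$
Thus $p_k\ge M^j/2\ge1$. ∎

### A.6 Proof of Proposition 1

We may assume that $K$ is convex. If $d\le q^{2/3}$, apply Theorem 1 in $\mathbb R^{d+1}$ to the sets
$$\{(x,t):x\in K\cap P_k,\ |t|\le R,\ \pm(\ell_k(x)-t)\ge\varepsilon\},$$
the sign giving the class.

Assume from now on that $d>q^{2/3}$. Put $\eta=\varepsilon/3$. Let $\lambda\ge1$ bound the Euclidean norms of the gradients $\nabla\ell_k$, so that $f$ is $\lambda$-Lipschitz.

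**Step 1: the direction.** Call an affine function *frequent* if it is used by more than $q^{1/3}$ pieces. The gradients of the frequent functions span a subspace $V$ of dimension less than $q^{2/3}$. Let $\pi$ be the orthogonal projection onto $V$.

Choose a unit vector $v\in V^\perp$ such that $s_k=\nabla\ell_k\cdot v$ is nonzero whenever $\nabla\ell_k\notin V$. This excludes only finitely many proper subspaces of $V^\perp$. Call $k$ *moving* if $s_k\ne0$, and *static* otherwise. If $k$ is static, $\ell_k(x)$ depends only on $\pi x$. If $k$ is moving, $\ell_k$ is not frequent.

For $x\in K$ and $|t|\le R$, set
$$\varphi(\tau)=f(x+\tau v)-t.$$
We must find the sign of $\varphi(0)$ whenever $|\varphi(0)|\ge3\eta$.

**Step 2: the far end.** Choose $\Lambda>0$ such that $|\ell_k(x+\Lambda v)|>R+\eta$ for all moving $k$ and all $x\in K$. Consider the compact convex subsets of $V\times\mathbb R$
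$$E_k^\pm=\big\{(\pi x,t):\ x\in K,\ |t|\le R,\ x+\Lambda v\in P_k,\ \pm(\ell_k(x+\Lambda v)-t)\ge\eta\big\}.$$
We claim that $E_k^+\cap E_l^-=\emptyset$ for all $k,l$. Otherwise, there are $x,x'\in K$ and $|t|\le R$ with $\pi x=\pi x'$, $f(x+\Lambda v)\ge t+\eta$, and $f(x'+\Lambda v)\le t-\eta$. On the segment from $x+\Lambda v$ to $x'+\Lambda v$, the function $f$ takes every value in $[t-\eta,t+\eta]$. The moving functions take none of these values there, and the finitely many static functions are constant there. This is impossible.

Theorem 1, applied in dimension $\dim V+1$, gives a network $T_\Lambda(x,t)\in[0,1]$ of size $O(q^{4/3}\log^2q)$. It equals $1$ when $\varphi(\Lambda)\ge\eta$, and $0$ when $\varphi(\Lambda)\le-\eta$.

**Step 3: the facets of a moving piece.** Each facet of $P_k$ is covered by the other pieces, so it meets some $P_i$, $i\ne k$, in a set of dimension $d-1$. If $\ell_i\ne\ell_k$, continuity shows that the facet inequality can be written as $\pm(\ell_i-\ell_k)\le0$. Otherwise, call the facet *flat*.

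The convex set $P_k\cap P_i$ has empty interior, so each $i$ accounts for at most one facet of $P_k$. A moving piece therefore has at most $q^{1/3}$ flat facets.

**Step 4: the candidates.** For each sign $\sigma\in\{-1,1\}$ we construct at most $q+1$ *candidates*. Each consists of a nonnegative *time* and a nonnegative *penalty*, and satisfies
$$\text{penalty}<1\ \Longrightarrow\ \sigma\varphi(\text{time})>-\eta.\tag{7}$$

The first candidate has time $\Lambda$. Its penalty is $1-T_\Lambda$ if $\sigma=1$, and $T_\Lambda$ if $\sigma=-1$. It satisfies (7), and its penalty vanishes when $\sigma\varphi(\Lambda)\ge\eta$.

There is one further candidate for each moving $k$. Put
$$\theta=t+2\sigma\eta,\qquad \tau_k=\frac{\theta-\ell_k(x)}{s_k},\qquad z_k=x+\tau_kv,$$
so that $\ell_k(z_k)=\theta$. These quantities are affine in $(x,t)$, and
$$\ell_i(z_k)-\ell_k(z_k)=\begin{cases}\ell_i(x)-\theta&\text{if }i\text{ is static},\\ s_i(\tau_k-\tau_i)&\text{if }i\text{ is moving}.\end{cases}\tag{8}$$
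The time of this candidate is $(\tau_k)_+$. For a small $\xi>0$ chosen below, its penalty is the sum of the following terms.

- The term $(-\tau_k)_+/\xi$.
- The terms $h(z_k)_+/\xi$, one for each flat facet inequality $h\le0$ of $P_k$. Over all $k$, they cost at most $q^{4/3}$ neurons.
- The terms $(\pm(\ell_i(x)-\theta))_+/\xi$, one for each facet inequality $\pm(\ell_i-\ell_k)\le0$ with $i$ static. These neurons are shared by all $k$, so there are at most $2q$ of them.
- Two terms for the remaining facets. By (8), their inequalities at $z_k$ read $\tau_i\le\tau_k$ or $-\tau_i\le-\tau_k$. We apply Lemma 4 once to the vector $(\tau_i)$ and once to $(-\tau_i)$, with the corresponding index sets, and take the two outputs indexed by $k$.

The penalty vanishes when $\tau_k\ge0$ and $z_k\in P_k$. If it is less than $1$, then $\tau_k>-\xi$, and every facet inequality of $P_k$ is violated at $z_k$ by at most $\lambda\xi$.

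By Hoffman's (1952) lemma, the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Hence $\mathrm{dist}(z_k,P_k)\le C_0\xi$, with $C_0$ independent of $k,x,t,\xi$. Since $f=\ell_k$ on $P_k$,
$$\big|\varphi((\tau_k)_+)-2\sigma\eta\big|\le\lambda\xi+|f(z_k)-\ell_k(z_k)|\le\lambda(1+2C_0)\xi.$$
Choose $\xi$ so that the right-hand side is at most $\eta$. Then (7) holds.

**Step 5: the decision.** Let $\zeta=\eta/\lambda$, and compute
$$\Theta_\sigma=\min\big\{\text{time}+(\Lambda+\zeta)\cdot\text{penalty}\big\},$$
the minimum being over the candidates of sign $\sigma$.

Suppose that $\sigma\varphi(0)\ge3\eta$. Let $\tau^*$ be the first $\tau\in[0,\Lambda]$ with $\sigma\varphi(\tau)=2\eta$, or $\tau^*=\Lambda$ if there is none. In the latter case, the first candidate of sign $\sigma$ has penalty zero. In the former case, a single piece $P_k$ contains $x+\tau v$ for all $\tau$ in some interval $[\tau^*-\delta,\tau^*]$ with $0<\delta\le\tau^*$. The function $\varphi$ is not constant on this interval, so $k$ is moving. Its candidate of sign $\sigma$ has time $\tau^*$ and penalty zero. In both cases, $\Theta_\sigma\le\tau^*$.

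On the other hand, $\sigma\varphi\ge\eta$ on $[0,\tau^*+\zeta]$. By (7), every candidate of sign $-\sigma$ has either penalty at least $1$ or time greater than $\tau^*+\zeta$. Hence $\Theta_{-\sigma}\ge\tau^*+\zeta$.

It follows that
$$T=\mathrm{clip}\big((\Theta_{-1}-\Theta_1)/\zeta;\,0,1\big)$$
has the required values. The total size is $O(q^{4/3}\log^2q)$ and the depth is $O(\log^2q)$. ∎

### A.7 Proof of Theorem 3

Let $R>0$ bound all $|\ell_k|$ on $K$. Take the network $T$ of Proposition 1, with tolerance $\varepsilon/4$ and thresholds in $[-R-\varepsilon,R+\varepsilon]$.

Repeat some of the values $\ell_k(x)$ so that their number is a power of two, and sort them with Batcher's network. The resulting list contains $f(x)$. We halve it repeatedly. Given a sorted list $c_1\le\dots\le c_{2m}$ in $[-R,R]$, compute
$$t=\frac{c_m+c_{m+1}}2,\qquad U=2R\,T\Big(x,t+\frac\varepsilon4\Big),\qquad L=2R\Big(1-T\Big(x,t-\frac\varepsilon4\Big)\Big),$$
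and form the new list
$$c'_j=t+\max(c_j-t,-L)+\min(c_{m+j}-t,U),\qquad j\in[m].$$
The output $D(x)$ is the single entry left at the end.

If $f(x)\ge t$, then $L=0$ and $c'_j=\min(c_{m+j},t+U)$. If moreover $f(x)\ge t+\varepsilon/2$, then $U=2R$, and the new list is the upper half of the old one. Symmetric statements hold when $f(x)\le t$. In particular, the list stays sorted and within $[-R,R]$.

We show that some entry always lies within $\varepsilon/2$ of $f(x)$. Suppose this holds before a step and, by symmetry, that $f(x)\ge t$. Since $t$ is the midpoint of $c_m$ and $c_{m+1}$, an entry $c$ nearest to $f(x)$ can be chosen in the upper half. If $f(x)\ge t+\varepsilon/2$, this entry is kept. Otherwise, it is replaced by a number between $t$ and $c$, both of which are within $\varepsilon/2$ of $f(x)$. This proves the uniform bound.

Now assume that each $\ell_k(x)$ either equals $f(x)$ or differs from it by at least $\varepsilon$. Suppose that the current list is a sublist of the original one and contains $f(x)$. If $f(x)>t$, then $c_m\le f(x)-\varepsilon$ and $c_{m+1}\le f(x)$. So $f(x)\ge t+\varepsilon/2$, and the new list is the upper half, which contains $f(x)$. The case $f(x)<t$ is symmetric. If $f(x)=t$, then $L=U=0$, so all entries become $f(x)$ and remain so. In every case, $D(x)=f(x)$.

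The network consists of one sorting network and $O(\log q)$ steps. Each step uses two copies of $T$ and $O(q)$ further neurons, which gives the stated size and depth. ∎

### A.8 Proof of Proposition 2

The function $\max_{k\in[q]}(2kx_1-k^2)$ has $q$ pieces. Choose $d+1$ affinely independent points in the interior of each piece, giving $n=q(d+1)$ points in all. By slightly perturbing the $q$ affine functions, we can assign to these points arbitrary values in $n$ fixed nondegenerate intervals, while the maximum remains $q$-piecewise linear.

Divide each interval into $M$ equal parts, and choose each value to be the midpoint of one part. Sufficiently accurate approximations of the $M^n$ resulting functions yield distinct outcomes when compared with the $n(M+1)$ endpoints of the parts. By (5), $M^n\le C(n(M+1))^W$ for all $M$, so $W\ge n$. The bound on the size follows from (6). ∎
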